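# How Smooth Can an Extension of a Discrete Optimal Transport Map Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal transport map between two $n$-samples can be extended to new observations as the Lipschitz gradient of a convex function. We determine the best Lipschitz constant $L_n$ of such an extension. In every dimension, and however regular the population map $T$ is, $L_n$ grows linearly: $L_n/n$ converges to a Fréchet law whose scale is the mean divergence of $T$. We also prove that, in dimension $d\ge2$, the smoothing parameter of the interpolation studied by De Lara, González-Sanz and Loubes has exact order $n^{-1-2/d}$. Its Lipschitz constant therefore exceeds the optimum by a factor of order $n^{2/d}$. As applications, we show that the counterfactuals it generates are almost always training points, and we locate the thresholds at which two regularized estimators stop reproducing the discrete map.

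**Keywords:** Optimal Transport, Cyclical Monotonicity, Smooth Interpolation, Random Matching, Counterfactuals.

## 1 Introduction

Applications of Optimal Transport (OT) to fairness and to multivariate ranks compute an optimal matching between two samples, and then need to evaluate it at new points. Hallin et al. (2021) showed that the matching can be interpolated by the gradient of a convex function. Their construction is a Moreau–Yosida regularization whose parameter is maximized by a linear program. De Lara et al. (2021) proved its consistency for general targets and used it in the Flip Test of Black et al. (2020). De Diego et al. (2025) later applied it to data repair.

The aim of maximizing the parameter is to make the interpolation as regular as possible. Yet these works do not say how much regularity is obtained on random data, or how much could be obtained by any method. When the population map is the identity, one might hope for extensions with bounded Lipschitz constants.

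The existing results on this question are, to our knowledge, deterministic. Taylor et al. (2017) characterized the finite sets that admit a smooth convex interpolation. Paty et al. (2020) built OT estimators on that characterization, and Ding and Niles-Weed (2022) related it to the robustness of a given matching. Statistical analyses of extended maps, such as Manole et al. (2024) and Cazelles et al. (2026), concern estimation error. The closest probabilistic work is on linear programs with Gaussian costs, where Friedlander et al. (2025) and Friedlander (2026) express the probability of exact regularization through translated normal cones. Our argument starts from the same representation.

In this paper, we prove that the optimal Lipschitz constant, divided by $n$, has an explicit limit law in every dimension (Theorem 1). We then find the exact order of the parameter of Hallin et al., which shows that their interpolation is polynomially rougher than necessary (Theorem 2). Finally, we draw consequences for counterfactual explanations and for regularized transport.

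## 2 Regularity of an extended OT map

Let $\mu_0,\mu_1$ be probability measures on $\mathbb R^d$ with densities $f_0,f_1$, supports $\mathcal X_0,\mathcal X_1$ and finite second moments. We observe two independent i.i.d. samples of size $n\ge2$, one from each measure, with empirical measures $\mu_0^n,\mu_1^n$.

### 2.1 Background in Optimal Transport

Let $T=\nabla\varphi$ be the Brenier map from $\mu_0$ to $\mu_1$, and let $\gamma=(I\times T)_\sharp\mu_0$. Almost surely, a unique bijection $T_n$ between the samples minimizes the squared Euclidean cost. We write $x_1,\dots,x_n$ for the first sample and label the second so that $y_i=T_n(x_i)$.

A *cycle* $c=(i_1,\dots,i_k)$ is a cyclically ordered list of $|c|=k\ge2$ distinct indices. With $i_{k+1}=i_1$, set
$$
G(c)=\sum_{l=1}^k\langle x_{i_l},y_{i_l}-y_{i_{l+1}}\rangle,\quad
D_0(c)=\sum_{l=1}^k\|x_{i_l}-x_{i_{l+1}}\|^2,\quad
D_1(c)=\sum_{l=1}^k\|y_{i_l}-y_{i_{l+1}}\|^2 .
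$$
A family of pairs is *cyclically monotone* if $G(c)\ge0$ for every cycle. For our sample, all these inequalities are almost surely strict.

We consider two settings. The first covers Gaussian laws, and the second covers uniform laws on convex bodies.

**Assumption 1.** The density $f_0$ belongs to $W^{1,1}(\mathbb R^d)$, and its score $\xi_0=\nabla f_0/f_0$ belongs to $L^2(\mu_0)$.

**Assumption 2.** For $k=0,1$, the support $\mathcal X_k$ is convex and contained in the closed ball of radius $R$ about the origin, and $0<\lambda\le f_k\le\Lambda$ on $\mathcal X_k$. Moreover, $f_k$ has finite total variation $V_k=|Df_k|(\mathbb R^d)$.

Under Assumption 2, the Brenier map from $\mu_1$ to $\mu_0$ is the gradient of a function $\chi$ that is $C^1$ and strictly convex on $\mathcal X_1$, boundary included (Caffarelli, 1992, 1996; see also Section 3 of Jhaveri and Savin, 2021). In that setting we use the version
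$$
T(x)=\operatorname*{arg\,max}_{y\in\mathcal X_1}\{\langle x,y\rangle-\chi(y)\},\tag{1}
$$
which is continuous and monotone on all of $\mathbb R^d$.

### 2.2 The smoothest interpolation

**Definition 1.** An *extension* of $T_n$ is a map $\nabla\phi$, with $\phi:\mathbb R^d\to\mathbb R$ convex and differentiable, such that $\nabla\phi(x_i)=y_i$ for all $i$. We denote by $L_n$ the infimum of the Lipschitz constants of the extensions, and set $\tau_n=1/L_n$.

For $\psi\in\mathbb R^n$ and $t>0$, let $\tilde\varphi_\psi=\max_j\{\langle\cdot,y_j\rangle-\psi_j\}$. Let $T_{\psi,t}$ be the gradient of its Moreau–Yosida envelope $x\mapsto\inf_z\{\tilde\varphi_\psi(z)+\|z-x\|^2/(2t)\}$. This map is $1/t$-Lipschitz and satisfies
$$
T_{\psi,t}(z+ty)=y\iff y\in\partial\tilde\varphi_\psi(z).\tag{2}
$$
Applying (2) at a kink of $\tilde\varphi_\psi$ shows that its Lipschitz constant is exactly $1/t$.

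The interpolation of Hallin et al. (2021) and De Lara et al. (2021) is $\overline T_n=T_{\psi,\varepsilon_n}$, where $(\psi,\varepsilon_n)$ solves
$$
\max_{\psi,\varepsilon}\ \varepsilon\quad\text{subject to}\quad\langle x_i,y_i-y_j\rangle\ge\psi_i-\psi_j+2\varepsilon,\quad i\ne j .
$$
They denote this parameter by $\varepsilon_0$. The map $\overline T_n$ is an extension when the targets are scaled to lie in the unit ball. A system of difference constraints is feasible exactly when it has no negative cycle, so
$$
\operatorname{Lip}(\overline T_n)=\frac1{\varepsilon_n},\qquad \varepsilon_n=\min_c\frac{G(c)}{2|c|}.\tag{3}
$$

The optimal constant is given by a different ratio. The next proposition is a form of the interpolation theorem of Taylor et al. (2017).

**Proposition 1.** *A finite family $(x_i,y_i)$ is interpolated by the $1/t$-Lipschitz gradient of a convex function if and only if $(x_i-ty_i,y_i)$ is cyclically monotone. In that case, some $T_{\psi,t}$ interpolates it. Consequently,*
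$$
\tau_n=\min_c\frac{2G(c)}{D_1(c)}.\tag{4}
$$

### 2.3 Limit law of the Lipschitz constant

Under either assumption, define
$$
\theta=-\int\langle T,dDf_0\rangle ,
$$
where $Df_0$ is the distributional gradient of $f_0$. When $T$ is Lipschitz on $\mathcal X_0$, integration by parts gives
$$
\theta=\int\operatorname{div}T\,d\mu_0 .
$$

**Theorem 1.** *Let $d\ge1$, and suppose that Assumption 1 or Assumption 2 holds. Then $0<\theta<\infty$ and, for every $u>0$,*
$$
\mathbb P(L_n\le un)\xrightarrow[n\to\infty]{}e^{-\theta/u}.
$$
*Equivalently, $n\tau_n$ converges in distribution to an exponential variable with rate $\theta$.*

In dimension one, $L_n$ is the largest ratio of corresponding spacings. In higher dimension, (4) involves cycles of all lengths in a matching that depends on the whole sample. The proof avoids analyzing these cycles. It shows that the hazard rate of $n\tau_n$ is the conditional mean of an empirical average, and that this average converges to $\theta$. Densities with jumps need a separate comparison argument. All proofs are in the appendix.

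**Example 1.** If both measures are nondegenerate Gaussians, then $T(x)=Ax+b$ and $\theta=\operatorname{tr}A$. If their covariances agree, $T$ is a translation and has Lipschitz constant $1$. The median of $L_n$ is nevertheless equivalent to $nd/\log2$.

**Remark 1.** For a standard Gaussian $\mu_0$, the bound $L_n=O_{\mathbb P}(n)$ can also be deduced from Proposition 1 and Corollary 2.2 of Friedlander et al. (2025). Theorem 1 gives the matching lower bound and the limit law, without Gaussianity. Under Assumption 1, its proof also applies to deterministic distinct targets with $W_2(\mu_1^n,\mu_1)\to0$, such as grids used for center-outward ranks.

**Remark 2.** For $d\ge3$, the linear growth comes from requiring the gradient of a convex function. Under Assumption 2, a union bound gives $\max_{i\ne j}\|x_i-x_j\|^{-1}=O_{\mathbb P}(n^{2/d})$. By Kirszbraun's theorem, $T_n$ then has an unconstrained interpolation with Lipschitz constant $O_{\mathbb P}(n^{2/d})$.

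### 2.4 Order of the smoothing parameter

**Theorem 2.** *Let $d\ge2$ and suppose that Assumption 2 holds. There is a constant $C$, depending only on $\mu_0$ and $\mu_1$, such that the following hold.*

1. *For all $n\ge2$ and $u>0$,*
$$\mathbb P\big(\varepsilon_n\le u\,n^{-1-2/d}\big)\le Cu .$$
2. *For all $K\ge1$,*
$$\limsup_{n\to\infty}\mathbb P\big(\varepsilon_n\ge K\,n^{-1-2/d}\big)\le CK^{-1/6}.$$

*Thus, in probability, $\operatorname{Lip}(\overline T_n)$ has exact order $n^{1+2/d}$, and $\operatorname{Lip}(\overline T_n)/L_n$ has exact order $n^{2/d}$.*

There is no logarithmic correction, even in the plane. For the first point, cycles with long edges are controlled by (4), and the others are counted using the joint density of the matched pairs. For the second, we impose the margin at one observation at a time and show that each step removes a definite amount of probability.

Together, the two theorems also restrict weaker moduli of continuity.

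**Corollary 1.** *Under the assumptions of Theorem 2, let $\alpha\in(0,1]$, and let $H_n(\alpha)$ be the infimum of the $\alpha$-Hölder seminorms on $\mathbb R^d$ of the extensions of $T_n$. Then*
$$
n^{\alpha-(1-\alpha)/d}\big/H_n(\alpha)=O_{\mathbb P}(1).
$$
*In particular, $H_n(\alpha)\to\infty$ in probability whenever $\alpha>1/(d+1)$.*

## 3 Applications

### 3.1 Counterfactual explanations

Let $\mu_0$ and $\mu_1$ be the feature distributions of two protected groups. The Flip Test audits a classifier $h$ by comparing $h(x,0)$ with $h(\overline T_n(x),1)$. Since $\overline T_n$ is continuous, the counterpart $\overline T_n(x)$ can be a new individual lying between observed ones. This turns out to be very rare.

**Proposition 2.** *Under Assumption 2, for all $\psi\in\mathbb R^n$ and $t>0$,*
$$
\mu_0\big(\{x:T_{\psi,t}(x)\notin\{y_1,\dots,y_n\}\}\big)\le RV_0\,t .
$$
*Hence, if $d\ge2$ and $m=o(n^{1+2/d})$ new points are drawn from $\mu_0$, then with probability tending to one $\overline T_n$ sends all of them to training points.*

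Even on an audit sample much larger than $n$, the test therefore evaluates $h(\cdot,1)$ only at the $n$ observed members of the second group. Every reported counterfactual discloses one of their records. By Theorem 1, the same holds for the optimal extension $T_{\psi,\tau_n}$ when $m=o(n)$.

### 3.2 Exactness of regularized estimators

Paty et al. (2020) estimate $T$ by the gradient of an $\ell$-strongly convex potential whose gradient is $L$-Lipschitz. The next result says when such a potential can reproduce $T_n$. Let $\theta'$ be defined like $\theta$, with the roles of $\mu_0$ and $\mu_1$ exchanged.

**Proposition 3.** *Suppose that $f_0$ and $f_1$ both satisfy Assumption 1, and let $a,b>0$. The probability that $T_n$ has an $(n/a)$-Lipschitz extension with a $(b/n)$-strongly convex potential converges to $e^{-a\theta-b\theta'}$.*

Another option is quadratic regularization, which minimizes
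$$
\int\tfrac12\|x-y\|^2d\pi+\frac\kappa2\Big\|\frac{d\pi}{d(\mu_0^n\otimes\mu_1^n)}\Big\|^2_{L^2(\mu_0^n\otimes\mu_1^n)}\tag{5}
$$
over the couplings $\pi$ of $\mu_0^n$ and $\mu_1^n$. González-Sanz and Nutz (2024) gave a deterministic formula for the threshold below which the solution is an unregularized optimal plan. Friedlander et al. (2025) bounded this threshold for independent Gaussian costs. Theorem 2 gives its order for costs coming from Euclidean samples.

**Proposition 4.** *The plan induced by $T_n$ minimizes (5) if and only if $\kappa\le2\varepsilon_n/n$. Under the assumptions of Theorem 2, this threshold has exact order $n^{-2-2/d}$ in probability.*

## 4 Conclusion

Interpolating a discrete OT map by the gradient of a convex function requires a Lipschitz constant of order $n$. The limit law depends on the two distributions through a single number. The interpolation currently in use loses a further factor $n^{2/d}$, which disappears when its parameter and weights are chosen as in Proposition 1. We have not obtained a limit law for $n^{1+2/d}\varepsilon_n$, nor shown that the Hölder threshold $1/(d+1)$ is sharp.

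## A Proofs of Section 2

### A.1 Intermediary results

**Proof of Proposition 1.** Suppose that $\nabla\phi$ is a $1/t$-Lipschitz interpolation with $\phi$ convex. Then $\phi^*-t\|\cdot\|^2/2$ is convex, and $x_i-ty_i$ is one of its subgradients at $y_i$. This gives cyclical monotonicity.

Conversely, if $(x_i-ty_i,y_i)$ is cyclically monotone, the constraints
$$\langle x_i-ty_i,y_i-y_j\rangle\ge\psi_i-\psi_j$$
have no negative cycle, so they have a solution $\psi$. They say that $y_i\in\partial\tilde\varphi_\psi(x_i-ty_i)$. By (2), $T_{\psi,t}(x_i)=y_i$.

Finally, replacing each $x_i$ by $x_i-ty_i$ changes $G(c)$ into $G(c)-tD_1(c)/2$. This proves (4). ∎

Let $\mathcal V\subset(\mathbb R^d)^n$ be the set of the $n!$ orderings of the target sample. For $v\in\mathcal V$, define the convex cone
$$
N_v=\{z\in(\mathbb R^d)^n:\ \langle z,v-v'\rangle\ge0\text{ for all }v'\in\mathcal V\}.
$$
Thus $z\in N_v$ if and only if $(z_i,v_i)_{i\le n}$ is cyclically monotone. Almost every $z$ lies in exactly one cone, whose index we denote by $v(z)$. All elements of $\mathcal V$ have the same norm, so $v\in N_v$. Hence
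$$
N_v+tv\subset N_v\qquad\text{for }t\ge0.\tag{6}
$$

**Lemma 1.** *For every $t\ge0$,*
$$
\mathbb P(\tau_n\ge t\mid\mathcal V)=\int\prod_{i=1}^nf_0\big(z_i+tv_i(z)\big)\,dz.\tag{7}
$$
*If $f_0\in W^{1,1}(\mathbb R^d)$ and $\Theta_n=-\frac1n\sum_i\langle y_i,\xi_0(x_i)\rangle$, then*
$$
\mathbb P(\tau_n\ge t)=1-n\int_0^t\mathbb E\big[\Theta_n\mathbf 1_{\{\tau_n\ge u\}}\big]\,du.\tag{8}
$$
*Under Assumption 2,*
$$
\mathbb P(\tau_n<t)\le RV_0\,nt.\tag{9}
$$

*Proof.* By Proposition 1 and (6), the event $\{\tau_n\ge t\}$ coincides almost surely with $\{(x_1,\dots,x_n)\in\bigcup_v(N_v+tv)\}$, and these translates overlap only in null sets. Its conditional probability is therefore $\sum_v\int_{N_v}f_0^{\otimes n}(z+tv)\,dz$, which is (7).

If $f_0\in W^{1,1}$, the map $t\mapsto f_0^{\otimes n}(\cdot+tv)$ is continuously differentiable in $L^1$. Also, $\nabla f_0=0$ almost everywhere on $\{f_0=0\}$. The derivative of (7) is thus
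$$
\sum_v\int_{N_v+tv}\langle v,\nabla f_0^{\otimes n}\rangle=-n\,\mathbb E\big[\Theta_n\mathbf 1_{\{\tau_n\ge t\}}\mid\mathcal V\big].
$$
Since $\mathbb E|\Theta_n|\le\|\nabla f_0\|_{L^1}\,\mathbb E\max_j\|y_j\|<\infty$, integration gives (8).

The same bound gives (9) when $f_0\in W^{1,1}$ and the targets have norm at most $R$. The general case follows by mollifying $f_0$, since the mollifications converge in $L^1$ and have total variation at most $V_0$. ∎

**Lemma 2.** *Let $f$ be integrable with finite total variation $V$. Let $U\subset\mathbb R^d$ be Borel, and let $S_0,S_1:U\to\mathbb R^d$ be monotone Borel maps. For $t>0$,*
$$
\int_U\big|f(z+tS_1(z))-f(z+tS_0(z))\big|\,dz\le tV\sup_U\|S_1-S_0\| .
$$

*Proof.* For $u\in[0,1]$, the map $S_u=(1-u)S_0+uS_1$ is monotone, so $I+tS_u$ has a $1$-Lipschitz inverse. Hence
$$
\int_Ug(z+tS_u(z))\,dz\le\int g\qquad\text{for all Borel }g\ge0.\tag{10}
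$$
For smooth $f$, integrate the derivative in $u$ and apply (10) to $g=\|\nabla f\|$. For general $f$, mollify and use (10) to pass to the limit. ∎

We use the stability of optimal plans (Villani, 2009, Theorem 5.20) in the following form: optimal plans whose marginals converge in $W_2$ to $\mu_0$ and $\mu_1$ converge weakly to $\gamma$. The next lemma is a variant of the uniform convergence in Theorem 1 of De Lara et al. (2021).

**Lemma 3.** *Suppose that Assumption 2 holds, and let $Q$ be compact. Let $(z_i^n,v_i^n)_{i\le n}$ be cyclically monotone families in $Q\times\mathcal X_1$ whose empirical marginals converge weakly to $\mu_0$ and $\mu_1$. Then $\max_i\|v_i^n-T(z_i^n)\|\to0$.*

*Proof.* By compactness and the continuity of $T$, it suffices to show that any subsequential limit $(z,y)$ of pairs from these families satisfies $y=T(z)$.

By stability, every point $(\nabla\chi(y'),y')$ of the support of $\gamma$ is a limit of such pairs. Therefore $\langle z-\nabla\chi(y'),y-y'\rangle\ge0$ for all $y'\in\mathcal X_1$. Following Minty's argument, take $y'=y+s(w-y)$ with $w\in\mathcal X_1$ and let $s\downarrow0$. We get $\langle z-\nabla\chi(y),w-y\rangle\le0$ for all $w\in\mathcal X_1$, which is the optimality condition in (1). ∎

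### A.2 Proof of Theorem 1

**Step 1: Positivity of $\theta$.** Finiteness follows from the Cauchy–Schwarz inequality under Assumption 1, and from the boundedness of $T$ under Assumption 2.

The lower bound is a standard integration by parts. On almost every line parallel to the $k$-th axis, $f_0$ is integrable and of bounded variation, and $\partial_k\varphi$ is nondecreasing where it is defined. Truncate $\partial_k\varphi$ at $\pm M$ and extend it to a bounded nondecreasing function $g$ on the line. Under either assumption, one of $f_0$ and $g$ is continuous on the line. Thus, along the line,
$$
-\int g\,df_0=\int f_0\,dg\ge\int f_0\,\partial_{kk}\varphi\,\mathbf 1_{\{|\partial_k\varphi|<M\}},
$$
with second derivatives in the Alexandrov sense. Integrating over the lines, letting $M\to\infty$ and summing over $k$ gives $\theta\ge\int\operatorname{tr}D^2\varphi\,d\mu_0$. The Monge–Ampère equation $f_0=(f_1\circ T)\det D^2\varphi$ holds $\mu_0$-almost everywhere (McCann, 1997, Theorem 4.4). Hence $\theta>0$.

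**Step 2: Convergence under Assumption 1.** We first show that $\Theta_n\to\theta$ in $L^1$. Let $\gamma_n$ be the empirical measure of the pairs $(x_i,y_i)$. Then
$$
\Theta_n=-\int\langle y,\xi_0(x)\rangle\,d\gamma_n,\qquad\theta=-\int\langle y,\xi_0(x)\rangle\,d\gamma .
$$
Replace $\xi_0$ by a continuous compactly supported field $\zeta$. By Cauchy–Schwarz, this changes each quantity by at most $\|\xi_0-\zeta\|_{L^2(\mu_0)}(\int\|y\|^2d\mu_1)^{1/2}$ in $L^1$, which can be made arbitrarily small.

Almost surely, $\gamma_n\to\gamma$ weakly with bounded second moments, so $\int\langle y,\zeta(x)\rangle\,d\gamma_n\to\int\langle y,\zeta(x)\rangle\,d\gamma$. These variables are bounded in $L^2$, so they also converge in $L^1$. This proves that $\Theta_n\to\theta$ in $L^1$.

Set $F_n(s)=\mathbb P(n\tau_n\ge s)$. By (8), $F_n$ is absolutely continuous, $F_n(0)=1$, and $|F_n'+\theta F_n|\le\mathbb E|\Theta_n-\theta|$ almost everywhere. Consequently,
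$$
\sup_{s\ge0}|F_n(s)-e^{-\theta s}|\le\theta^{-1}\,\mathbb E|\Theta_n-\theta|\longrightarrow0.\tag{11}
$$

**Step 3: A product approximation under Assumption 2.** Let $Q$ be the closed $1$-neighbourhood of $\mathcal X_0$. For $2tR\le1$, the function $g_t(z)=f_0(z+tT(z))$ vanishes outside $Q$. By (10) and Lemma 2, $\int g_t\le1$ and $g_t\to f_0$ in $L^1$ as $t\downarrow0$. We claim that
$$
\int g_t=1-t\theta+o(t).\tag{12}
$$
Let $T^\delta$ be a mollification of $T$. It is monotone, bounded by $R$, and smooth with bounded derivatives. For fixed $\delta$, a change of variables gives
$$
\int f_0(z+tT^\delta(z))\,dz=1-t\int f_0\operatorname{div}T^\delta+o(t)=1+t\int\langle T^\delta,dDf_0\rangle+o(t).
$$
By Lemma 2, the left side differs from $\int g_t$ by at most $tV_0\sup_Q\|T^\delta-T\|$. Since $T^\delta\to T$ uniformly on $Q$, (12) follows.

Fix $s>0$ and put $t=s/n$. Condition on a target sequence for which $\mu_1^n\to\mu_1$ weakly, and define
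$$
p(z)=\prod_if_0(z_i+tv_i(z)),\qquad q(z)=\prod_ig_t(z_i).
$$
By (7), $\int p=\mathbb P(n\tau_n\ge s\mid\mathcal V)$. By (12), $\int q\to e^{-\theta s}$. It remains to prove that $\int p-\int q\to0$, since dominated convergence then removes the conditioning.

**Step 4: Comparison of the two integrals.** For $w=(w_2,\dots,w_n)\in Q^{n-1}$, set
$$
\eta_n(w)=\sup\{\|v_1-T(z_1)\|:\ z_1\in Q,\ v\in\mathcal V,\ (z_1,w)\in N_v\}\le2R .
$$
Suppose that the $w_j$ are i.i.d., with density either $f_0$ or $g_t/\int g_t$. Their empirical measure converges to $\mu_0$ in probability, so Lemma 3 gives $\mathbb E\,\eta_n(w)\to0$ in both cases.

We will apply twice the following inequality for nonnegative numbers:
$$
\prod_ia_i-\prod_ib_i\le\prod_ia_i-\prod_i\min(a_i,b_i)\le\sum_i|a_i-b_i|\prod_{j\ne i}a_j.\tag{13}
$$
In both applications, the $n$ terms on the right have the same integral by symmetry.

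For fixed $w$, the map $z_1\mapsto v_1(z_1,w)$ is monotone, because it is the gradient of the convex function $z_1\mapsto\max_v\langle(z_1,w),v\rangle$. By (13) and Lemma 2,
$$
\int q-\int p\le ntV_0\int\eta_n(w)\prod_{j\ge2}g_t(w_j)\,dw\longrightarrow0 .
$$

For the reverse bound, apply (13) and then, within each cone $N_v$, substitute $w_j=z_j+tv_j$ for $j\ge2$. This gives
$$
\int p-\int q\le n\int\Big[\sum_v\int_{U_v(w)}\big|f_0(z_1+tv_1)-g_t(z_1)\big|\,dz_1\Big]\prod_{j\ge2}f_0(w_j)\,dw .
$$
Here $U_v(w)$ is the set of $z_1$ within distance $tR$ of $\mathcal X_0$ such that $(z_1,w_2-tv_2,\dots,w_n-tv_n)$ is interior to $N_v$. The integrand vanishes for $z_1$ farther from $\mathcal X_0$.

Let $z_1\in U_v(w)$ and $z_1'\in U_{v'}(w)$ with $v\ne v'$. Adding the two strict inequalities that compare $v$ with $v'$ yields
$$
\langle z_1-z_1',v_1-v_1'\rangle>t\sum_{j\ge2}\|v_j-v_j'\|^2\ge0 .
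$$
So the sets $U_v(w)$ are disjoint, and the map $S$ equal to $v_1$ on $U_v(w)$ is monotone on their union.

For $z_1\in U_v(w)$, we have $z_1+tv_1\in Q$, and $(z_1+tv_1,w)\in N_v$ by (6). Hence $\|S-T\|\le\eta_n(w)+\omega(tR)$ on the union, where $\omega$ is the modulus of continuity of $T$ on $Q$. Lemma 2 now gives
$$
\int p-\int q\le sV_0\int\big(\eta_n(w)+\omega(tR)\big)\prod_{j\ge2}f_0(w_j)\,dw\longrightarrow0 .\qquad∎
$$

### A.3 Proof of Theorem 2

Write $r_n=n^{-1/d}$. Let $\mathcal C_n\subset(\mathbb R^{2d})^n$ be the set of cyclically monotone families of $n$ pairs. Almost surely, exactly one ordering of the targets is optimal. Therefore $(x_i,y_i)_{i\le n}$ has density
$$
n!\,\mathbf 1_{\mathcal C_n}\prod_{i=1}^nf_0(x_i)f_1(y_i).\tag{14}
$$
Steps 1 and 2 prove the first point. Steps 3 to 5 prove the second.

**Step 1: Cycles with long edges.** Define $\delta$ by $e\Lambda^2(2\pi)^d\delta^{2d}=1/2$, and set $r=\delta r_n$. Fix $\varepsilon>0$. Call a cycle of length $k$ *small* if
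$$
0\le G(c)\le2k\varepsilon,\qquad D_0(c)\le kr^2,\qquad D_1(c)\le kr^2 .
$$
If $\varepsilon_n\le\varepsilon$, some cycle satisfies the first condition, by (3). If it violates the third, then $\tau_n<4\varepsilon/r^2$ by (4). If it violates the second, the same holds with the two samples exchanged, since this exchange only reverses the orientation of the cycle in $G$. By (9),
$$
\mathbb P(\varepsilon_n\le\varepsilon)\le4R(V_0+V_1)\frac{n\varepsilon}{r^2}+\mathbb P(\text{some cycle is small}).\tag{15}
$$

**Step 2: Small cycles.** Consider $c=(1,\dots,k)$. For $2\le l\le k$, put $a_l=x_l-x_{l-1}$ and $b_l=y_l-y_{l-1}$. Then
$$
G(c)=\Gamma(a,b):=\sum_{l=2}^k\langle a_l,b_2+\dots+b_l\rangle .
$$
If $c$ is small, then $(a,b)$ belongs to
$$
\Omega_k=\{\|a\|^2\le kr^2,\ \|b\|^2\le kr^2,\ 0\le\Gamma(a,b)\le2k\varepsilon\}.
$$

Deleting the pairs $2,\dots,k$ from a cyclically monotone family leaves a cyclically monotone family. In (14), keep only this weaker constraint and bound the densities of the deleted points by $\Lambda$. Integrating over the deleted points gives at most $\Lambda^{2(k-1)}|\Omega_k|$. The integral over the remaining pairs equals $1/(n-k+1)!$, because (14) is a probability density for every sample size. Hence
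$$
\mathbb P(c\text{ is small})\le n^{k-1}\Lambda^{2(k-1)}|\Omega_k| .
$$

On $\Omega_k$, we have $1\le\exp\big(k-(\|a\|^2+\|b\|^2)/(2r^2)\big)$. With $A,B$ independent standard Gaussian vectors in $(\mathbb R^d)^{k-1}$, it follows that
$$
|\Omega_k|\le e^k(2\pi r^2)^{d(k-1)}\,\mathbb P\big(0\le\Gamma(A,B)\le2k\varepsilon/r^2\big).
$$
Given everything except $A_2$, the variable $\Gamma(A,B)$ is normal with standard deviation $\|B_2\|$. Since $d\ge2$, we have $\mathbb E\|B_2\|^{-1}\le\sqrt{\pi/2}$. The last probability is therefore at most $k\varepsilon/r^2$.

There are at most $n^k/k$ cycles of length $k$, and the pairs are exchangeable. Thus
$$
\mathbb P(\text{some cycle is small})\le\frac{en\varepsilon}{r^2}\sum_{k\ge2}\big(e\Lambda^2(2\pi)^dn^2r^{2d}\big)^{k-1}=\frac{en\varepsilon}{r^2}.
$$
Together with (15) and $n/r^2=\delta^{-2}n^{1+2/d}$, this proves the first point.

**Step 3: Imposing the margin one point at a time.** Set
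$$
\varepsilon=Kr_n^2/n,\qquad M=K^{1/6},\qquad\rho=M^3r_n,\qquad\ell=\sqrt d\,Mr_n ,
$$
so that $n\varepsilon=\rho^2$. By enlarging $C$, we may assume that $K$ is large enough for $\ell\le\rho/2$.

For $0\le m\le n$, let $E_m$ be the event that some $v\in\mathcal V$ satisfies
$$
\sum_i\langle x_i,v_i-v_i'\rangle\ge2\varepsilon\,\#\{i\le m:v_i\ne v_i'\}\qquad\text{for all }v'\in\mathcal V.\tag{16}
$$
Such a $v$ must be the optimal ordering, which is almost surely unique. The events $E_m$ decrease with $m$. Decomposing permutations into cycles shows that $E_n=\{\varepsilon_n\ge\varepsilon\}$.

Fix $m\ge1$. As in the isolation lemma of Mulmuley et al. (1987), we freeze all variables but one: condition on $\mathcal V$ and on $(x_i)_{i\ne m}$. Define
$$
A_v(x)=\langle x,v_m\rangle+\sum_{i\ne m}\langle x_i,v_i\rangle,\qquad\Phi=\max_vA_v .
$$
The function $\Phi$ is convex and $R$-Lipschitz, and $x_m$ still has law $\mu_0$.

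Let $P_v$ be the set of values of $x_m$ for which (16) holds with ordering $v$. Let $P_v'\supset P_v$ be the corresponding set when the count in (16) is taken over $i\le m-1$. Constraints with $v'_m=v_m$ do not involve $x_m$ and are the same for both sets. Therefore, whenever $P_v\neq\emptyset$,
$$
P_v=\{u_v\ge2\varepsilon\},\qquad P_v'=\{u_v\ge0\},
$$
where $u_v$ is the concave piecewise affine function
$$
u_v=\min_{v':\,v_m'\ne v_m}\big(A_v-A_{v'}-2\varepsilon\,\#\{i<m:v_i\ne v_i'\}\big).
$$
The conditional probabilities of $E_m$ and of $E_{m-1}\setminus E_m$ are $\sum_v\mu_0(P_v)$ and $\sum_v\mu_0(P_v'\setminus P_v)$ respectively.

**Step 4: Good points.** Let $\mathbf e_1,\dots,\mathbf e_d$ be the canonical basis. Call $x$ *good* if the following hold:

- (a) the closed ball $B(x,\rho)$ lies in $\mathcal X_0$;
- (b) $\|x-x_i\|\le Mr_n$ for some $i\ne m$;
- (c) $\sum_k\big(\Phi(x+\rho\mathbf e_k)+\Phi(x-\rho\mathbf e_k)-2\Phi(x)\big)\le M\rho^2$.

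The probability that $x_m$ violates (a) tends to zero. The probability that it satisfies (a) and violates (b) is at most $(1-\lambda\omega_dM^d/n)^{n-1}$, where $\omega_d$ is the volume of the unit ball. Each summand in (c) is nonnegative, and its integral against $f_0$ equals
$$
\int\big(\Phi(x+\rho\mathbf e_k)-\Phi(x)\big)\big(f_0(x)-f_0(x+\rho\mathbf e_k)\big)\,dx\le RV_0\rho^2 .
$$
By Markov's inequality, (c) fails with probability at most $dRV_0/M$.

The unconditional probability $\beta_n$ that $x_m$ is not good does not depend on $m$. We have shown that
$$
\limsup_n\beta_n\le e^{-\lambda\omega_dM^d}+dRV_0/M\le C/M.\tag{17}
$$

**Step 5: Probability lost at each step.** For $\mathbf e\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$, let
$$
B_{v,\mathbf e}=\{x\in P_v:\ x\text{ is good and }u_v(x+\ell\mathbf e)\le0\}.
$$
These $2d$ sets cover the good points of $P_v$. Indeed, let $x\in P_v$ be good and take $i$ as in (b). Exchanging $v_m$ and $v_i$ shows that $u_v(z)\le\langle z-x_i,v_m-v_i\rangle$ for all $z$. Choose $\mathbf e$ with $\langle\mathbf e,v_m-v_i\rangle\le-\|v_m-v_i\|/\sqrt d$. Then $u_v(x+\ell\mathbf e)\le0$.

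Consider a line of direction $\mathbf e$ through a point $x\in B_{v,\mathbf e}$, and set
$$
s_1=\max\{s:u_v(x+s\mathbf e)\ge2\varepsilon\},\qquad s_2=\max\{s:u_v(x+s\mathbf e)\ge0\}.
$$
By concavity, $0\le s_1<s_2\le\ell$. For the same reason, every point of $B_{v,\mathbf e}$ on this line has parameter in $[s_2-\ell,s_2]$. So $B_{v,\mathbf e}$ meets the line in a set of length at most $\ell$.

The parameters in $(s_1,s_2)$ describe a segment contained in $(P_v'\setminus P_v)\cap\mathcal X_0$. We now bound its length from below. Let $z=x+s\mathbf e$ lie on this segment, and let $v'$ attain the minimum defining $u_v(z)$. Since $u_v(z)<2\varepsilon$,
$$
(A_v-A_{v'})(z)\le2\varepsilon m\le2\rho^2 .
$$
The function $\Phi-A_v$ is nonnegative and vanishes at $x$. Its value at $x+\rho\mathbf e$ is therefore at most the second difference in (c). Hence
$$
M\rho^2\ge(A_{v'}-A_v)(x+\rho\mathbf e)\ge-2\rho^2+(\rho-s)\langle v_m'-v_m,\mathbf e\rangle .
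$$
As $s\le\rho/2$ and $M\ge1$, we get $\langle v_m'-v_m,\mathbf e\rangle\le6M\rho$. Thus $u_v$ decreases at rate at most $6M\rho$ along the segment, and
$$
s_2-s_1\ge\frac{2\varepsilon}{6M\rho}=\frac{M\ell}{3\sqrt d\,n}.
$$

By Fubini's theorem and the bounds on $f_0$,
$$
\mu_0(P_v'\setminus P_v)\ge\frac{\lambda M}{3\sqrt d\,\Lambda n}\,\mu_0(B_{v,\mathbf e}).
$$
Average over $\mathbf e$, sum over $v$ and remove the conditioning. With $c_0=\lambda/(6d^{3/2}\Lambda)$, we obtain
$$
\mathbb P(E_{m-1})-\mathbb P(E_m)\ge\frac{c_0M}{n}\big(\mathbb P(E_m)-\beta_n\big)\ge\frac{c_0M}{n}\big(\mathbb P(E_n)-\beta_n\big).
$$
Summing over $m$ gives $\mathbb P(E_n)\le\beta_n+1/(c_0M)$. By (17) and $M=K^{1/6}$, this proves the second point.

The final assertions of the theorem follow from (3) and Theorem 1. ∎

### A.4 Proof of Corollary 1

Let $\nabla\phi$ be an extension with $\alpha$-Hölder seminorm $H$, and set $p=1+1/\alpha\ge2$. For every $w$,
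$$
\phi(x_i+w)\le\phi(x_i)+\langle y_i,w\rangle+\frac{H}{1+\alpha}\|w\|^{1+\alpha}.
$$
Taking conjugates gives
$$
\phi^*(y_j)\ge\phi^*(y_i)+\langle x_i,y_j-y_i\rangle+p^{-1}H^{-1/\alpha}\|y_j-y_i\|^p .
$$
Summing along a cycle and using Jensen's inequality,
$$
G(c)\ge p^{-1}H^{-1/\alpha}\,D_1(c)\,\big(D_1(c)/|c|\big)^{p/2-1}.
$$
Choose $c$ attaining the minimum in (4). Then $D_1(c)=2L_nG(c)\ge4L_n\varepsilon_n|c|$ by (3), so
$$
H\ge(2L_n/p)^\alpha(4L_n\varepsilon_n)^{(1-\alpha)/2}.
$$
By Theorems 1 and 2, the right side has order $n^{\alpha-(1-\alpha)/d}$ in probability. ∎

## B Proofs of Section 3

**Proof of Proposition 2.** The map $S=\nabla\tilde\varphi_\psi$ is monotone and is defined almost everywhere, with values in $\{y_1,\dots,y_n\}$. Let $W_j=\{S=y_j\}$. By (2), $T_{\psi,t}=y_j$ on $W_j+ty_j$, so these translates are disjoint. Lemma 2 with $S_0=0$ gives
$$
\sum_j\mu_0(W_j+ty_j)=\int f_0(z+tS(z))\,dz\ge1-RV_0t .
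$$
Given the training data, the probability that $\overline T_n$ sends some new point outside $\{y_1,\dots,y_n\}$ is thus at most $\min(1,RV_0m\varepsilon_n)$. By Theorem 2, this bound tends to zero in probability, and hence in mean. ∎

**Proof of Proposition 3.** Let $0<\ell<L$. A function $\phi$ is $\ell$-strongly convex with $L$-Lipschitz gradient if and only if $\phi-\ell\|\cdot\|^2/2$ is convex with $(L-\ell)$-Lipschitz gradient. Apply Proposition 1 to the pairs $(x_i,y_i-\ell x_i)$, and note that
$$
x_i-\frac{y_i-\ell x_i}{L-\ell}=\frac{L}{L-\ell}\Big(x_i-\frac{y_i}L\Big).
$$
It follows that such an interpolation exists if and only if $(x_i-y_i/L,\ y_i-\ell x_i)_{i\le n}\in\mathcal C_n$.

Let the volume-preserving matrices
$$
M_u=\exp\left(u\begin{pmatrix}0&a\\b&0\end{pmatrix}\right)=\cosh(u\sqrt{ab})\begin{pmatrix}1&a\vartheta(u)\\b\vartheta(u)&1\end{pmatrix},\qquad\vartheta(u)=\frac{\tanh(u\sqrt{ab})}{\sqrt{ab}},
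$$
act on each pair $(x_i,y_i)$. The set $\mathcal C_n$ is invariant under positive scaling. So, for $u>0$, $M_u\mathcal C_n$ is exactly the set of families that can be interpolated with $1/L=a\vartheta(u)$ and $\ell=b\vartheta(u)$. In particular, $M_u\mathcal C_n\subset\mathcal C_n$.

Write $Z=(x_i,y_i)_{i\le n}$ and $F=\prod_if_0(x_i)f_1(y_i)$. By (14),
$$
J_n(u):=\mathbb P(Z\in M_u\mathcal C_n)=n!\int_{\mathcal C_n}F\circ M_u .
$$
Let $\Theta_n'=-\frac1n\sum_i\langle x_i,\nabla f_1(y_i)/f_1(y_i)\rangle$. The derivative of $F$ along the flow $M_u$ is $-n(a\Theta_n+b\Theta_n')F$, which is integrable. Hence
$$
J_n'(u)=-n\,\mathbb E\big[(a\Theta_n+b\Theta_n')\mathbf 1_{\{Z\in M_u\mathcal C_n\}}\big].
$$
Step 2 of Section A.2, applied in both directions, shows that $a\Theta_n+b\Theta_n'\to a\theta+b\theta'$ in $L^1$. As in (11), $J_n(s/n)\to e^{-(a\theta+b\theta')s}$ uniformly in $s\ge0$. For large $n$, the required probability is $J_n(u_n)$ with $\vartheta(u_n)=1/n$. Since $nu_n\to1$, the result follows. ∎

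**Proof of Proposition 4.** The equivalence is a case of the threshold formula of González-Sanz and Nutz (2024), which we check in our normalization. Write $\pi=P/n$ with $P$ doubly stochastic. Up to a constant, (5) equals
$$
-\frac1n\sum_{i,j}P_{ij}\langle x_i,y_j\rangle+\frac\kappa2\sum_{i,j}P_{ij}^2 .
$$
By convexity and Birkhoff's theorem, $P=I$ is optimal if and only if the derivative at $I$ towards every permutation matrix is nonnegative. For a permutation $\sigma$, this derivative is
$$
\frac1n\sum_i\langle x_i,y_i-y_{\sigma(i)}\rangle-\kappa\,\#\{i:\sigma(i)\ne i\}.
$$
After decomposing $\sigma$ into cycles, the condition becomes $G(c)\ge n\kappa|c|$ for every cycle $c$. By (3), this means $\kappa\le2\varepsilon_n/n$. Theorem 2 gives the order of this threshold. ∎
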